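# A Short Proof of the Under-approximation Theorem for Universal Temporal Logic Trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** A theorem of Gao, Abate, Jiang, Giacobbe, Xie, and Johansson states that, for every transition system and every linear temporal logic (LTL) formula, minimal reachable sets and robust invariant sets yield a temporal logic tree (TLT) that under-approximates the formula. We prove it in this generality by an induction with a single inductive case, which looks only at the root of the tree. Our tree uses a simpler rule for "until". Some change is necessary, because the rule in the July 2020 text is unsound for $(\bigcirc a)\,\mathsf U\,b$. When no left operand of "until" contains a temporal operator, our proof also covers the original trees. Reversing the argument and supplying a time coding gives the over-approximation theorem for existential trees. A two-state example shows that the analogous claim fails for the controlled tree of that text.

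## I. Introduction

Reachability analysis computes sets of states, whereas LTL describes infinite trajectories. Temporal logic trees were introduced by Gao et al. [1] to connect the two without a finite abstraction of the system. The connection raises two questions:

- *construction*: which reachable sets should be computed for a given formula;
- *approximation*: how the trajectories that satisfy the resulting tree compare with those that satisfy the formula.

The basic answer is [1, Theorem III.1]: a tree built from minimal reachable sets and robust invariant sets under-approximates the formula. The existential and controlled versions in [1] are argued by analogy with it. This paper gives a short proof of that theorem for arbitrary transition systems and arbitrary LTL formulae. All comparisons with [1] concern its July 2020 arXiv text.

### A. Related Work

The proof in [1, Appendix A] uses one induction to build the tree and another to compare its trajectories with the formula. For "until", it rewrites every leaf of the left operand's tree, recomputes the inner nodes, and grafts a copy of the right operand's tree below each leaf. We know of no other proof of the theorem.

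Later work on control systems computes the root for "until" directly from the roots of the two operands; see [2, Table II], [3, Section IV], and [4, Section II-C]. We borrow this rule.

The underlying logical idea is also known. Computing one set of states per subformula is the labelling method for computation tree logic (CTL) [5]. Kupferman and Vardi [6] study the CTL formula obtained by placing a universal path quantifier before each temporal operator of an LTL formula. For formulae in positive form, it is folklore that this CTL formula implies the original one. Implication (3) below is a version of that fact, and its proof by monotonicity is the usual soundness argument of abstract interpretation [7], [8]. Our contribution is to observe that, with the direct rule for "until", this fact is all that the theorem on trees requires.

### B. Motivations

There are two reasons to revisit the proof.

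First, satisfaction of a TLT is defined through complete paths, time codings, and a Boolean evaluation. An induction on this relation must carry all three through each rewriting of the tree. For under-approximation this is unnecessary, since a trajectory that satisfies a tree starts in its root.

Second, the rewriting step for "until" is incorrect in general (Section VI-B). A proof for all of LTL therefore needs a different step.

### C. Contributions

(1) We prove the under-approximation theorem for all transition systems and all LTL formulae (Theorem III.1). The proof uses only positive forms, monotonicity, and Lemma II.1. No subtree is rewritten and no time coding is examined.

(2) We show that the simplification does not come from making the tree vacuous. Every trajectory from its root satisfies it. If the left operands of "until" have no temporal operators, so does every trajectory that satisfies the tree of [1] (Proposition III.1). We also obtain the existential theorem, exactness for deterministic systems, and the model checking conditions. The necessary conditions assume that each initial state has a trajectory.

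(3) We give a controlled system and a formula for which every under-approximating TLT is unsatisfiable (Proposition V.1). This refutes [1, Theorem V.1(ii)] for the tree constructed there.

### D. Organization

Section II fixes the notation, and Section III contains the construction and the whole proof of the main theorem. Sections IV and V treat model checking and control. Section VI gives two examples and Section VII concludes. The appendices serve only the complementary results.

## II. Preliminaries

This section recalls the setting of [1].

### A. Transition System

**Definition II.1.** A transition system $\mathsf{TS}=(\mathbb S,\to,\mathbb S_0,\mathcal{AP},L)$ has states $\mathbb S$, a relation ${\to}\subseteq\mathbb S\times\mathbb S$, initial states $\mathbb S_0\subseteq\mathbb S$, atomic propositions $\mathcal{AP}$, and a labelling $L:\mathbb S\to2^{\mathcal{AP}}$.

Write $\mathsf{Post}(x)=\{x'\mid x\to x'\}$. A *trajectory* from a state $x_0$ is an infinite sequence $\boldsymbol p=x_0x_1\ldots$ with $x_k\to x_{k+1}$ for all $k$. Its suffix from time $k$ is $\boldsymbol p[k..]$. The sets $\mathbb S$ and $\mathsf{Post}(x)$ may be infinite, and $\mathsf{Post}(x)$ may be empty.

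### B. Reachability Analysis

**Definition II.2.** For $A,B\subseteq\mathbb S$ and $n\ge0$, the set $\mathcal R^{\rm m}(A,B,n)$ consists of the states from which *every* trajectory has $x_0,\ldots,x_{n-1}\in A$ and $x_n\in B$. The minimal reachable set is $\mathcal R^{\rm m}(A,B)=\bigcup_n\mathcal R^{\rm m}(A,B,n)$. Replacing "every" by "some" defines $\mathcal R^{\rm M}(A,B,n)$ and the maximal reachable set $\mathcal R^{\rm M}(A,B)$.

**Definition II.3.** A set $C$ is *robust invariant* if $\mathsf{Post}(x)\subseteq C$ for all $x\in C$. It is *invariant* if $\mathsf{Post}(x)\cap C\ne\emptyset$ for all $x\in C$. Both properties are preserved by unions, so each set $B$ has a largest robust invariant subset $\mathcal{RI}(B)$ and a largest invariant subset $\mathcal I(B)$.

### C. LTL

We use the standard syntax and semantics of LTL [9]. In particular:

- $\boldsymbol p\models\bigcirc\beta$ if $\boldsymbol p[1..]\models\beta$;
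- $\boldsymbol p\models\alpha\,\mathsf U\,\beta$ if, for some $l$, $\boldsymbol p[l..]\models\beta$ and $\boldsymbol p[j..]\models\alpha$ for all $j<l$;
- $\boldsymbol p\models\Box\beta$ if $\boldsymbol p[j..]\models\beta$ for all $j$.

As usual, $\Diamond\beta$ abbreviates ${\rm true}\,\mathsf U\,\beta$.

A formula is *positive* if it is built from the *literals* ${\rm true}$, ${\rm false}$, $a$, $\neg a$ (with $a\in\mathcal{AP}$) by $\wedge,\vee,\bigcirc,\mathsf U,\Box$. Every formula has an equivalent positive form. To obtain it, push negations inward using the Boolean laws and

$$\neg{\bigcirc}\beta\equiv\bigcirc\neg\beta,\qquad \neg(\alpha\,\mathsf U\,\beta)\equiv\Box\neg\beta\ \vee\ \big(\neg\beta\ \mathsf U\ (\neg\alpha\wedge\neg\beta)\big).\tag{1}$$

We also allow a set $A\subseteq\mathbb S$ to stand as a formula, with $\boldsymbol p\models A$ if $x_0\in A$. We write $\alpha\Rightarrow\beta$ if every trajectory that satisfies $\alpha$ satisfies $\beta$. Suffixes of trajectories are trajectories, so the semantics shows that $\wedge,\vee,\bigcirc,\mathsf U,\Box$ are *monotone* for $\Rightarrow$ in each operand.

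**Lemma II.1.** For all $A,B\subseteq\mathbb S$,

$$\begin{aligned}
\mathcal R^{\rm m}(\mathbb S,B,1)&\Rightarrow\bigcirc B\Rightarrow\mathcal R^{\rm M}(\mathbb S,B,1),\\
\mathcal R^{\rm m}(A,B)&\Rightarrow A\,\mathsf U\,B\Rightarrow\mathcal R^{\rm M}(A,B),\\
\mathcal{RI}(B)&\Rightarrow\Box B\Rightarrow\mathcal I(B).
\end{aligned}\tag{2}$$

*Proof.* The first two lines follow from Definition II.2, since $\boldsymbol p$ is one of the trajectories from $x_0$. For the third, a trajectory cannot leave a robust invariant set, and the states of a trajectory that stays in $B$ form an invariant subset of $B$. ∎

**Remark II.1.** In [1], $\mathcal R^{\rm m}(A,B)$ is defined as above but computed as $\bigcup_nQ_n$, where $Q_0=B$ and $Q_{n+1}=B\cup\{x\in A\mid\mathsf{Post}(x)\subseteq Q_n\}$. The two sets can differ, because the iteration lets the arrival time depend on the trajectory. Our results hold under either reading. Along a trajectory from $\bigcup_nQ_n$, the least $n$ with $x_j\in Q_n$ decreases strictly until it is zero, and $x_j\in A$ while it is positive. Hence (2) remains valid. □

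## III. Temporal Logic Trees

This section recalls TLTs and proves the approximation theorems.

### A. Definitions

**Definition III.1.** A TLT is a finite tree in which *set nodes*, labelled by subsets of $\mathbb S$, alternate with *operator nodes*, labelled by $\wedge,\vee,\bigcirc,\mathsf U$, or $\Box$. The root and the leaves are set nodes. Branching occurs only at $\wedge$ and $\vee$. A *time coding* assigns a nonnegative integer to each operator node.

The next definition combines [1, Definitions III.4 and III.6, Algorithm 1].

**Definition III.2.** Fix a time coding. Let $Z_0\odot_1Z_1\cdots\odot_NZ_N$ be a *complete path*, that is, a path from the root to a leaf. Let $k_i$ be the time of $\odot_i$, and put $k_0=0$. A trajectory satisfies this path if $x_0\in Z_0$, $k_0\le\cdots\le k_N$, and the following holds for each $i\ge1$:

- if $\odot_i$ is $\wedge$ or $\vee$, then $x_{k_i}\in Z_{i-1}\cap Z_i$;
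- if $\odot_i$ is $\bigcirc$, then $k_i\ge1$, $x_{k_i-1}\in Z_{i-1}$, and $x_{k_i}\in Z_i$;
- if $\odot_i$ is $\mathsf U$, then $x_j\in Z_{i-1}$ for $k_{i-1}\le j<k_i$, and $x_{k_i}\in Z_i$;
- if $\odot_i$ is $\Box$, then $x_j\in Z_i$ for all $j\ge k_i$.

Mark each leaf true or false according to whether its path is satisfied. Evaluate upward, applying $\wedge$ and $\vee$ at the Boolean nodes and passing the value through all other nodes. The trajectory *satisfies the TLT* if the root evaluates to true for some time coding.

**Definition III.3.** A TLT *under-approximates* $\varphi$ if every trajectory satisfying the TLT satisfies $\varphi$. It *over-approximates* $\varphi$ if the converse holds.

### B. Construction and Approximation of TLT

Replace $\varphi$ by a fixed positive form. Define the *universal TLT* $T_\varphi$, with root $X_\varphi$, recursively as follows.

| $\varphi$ | Root $X_\varphi$ | Child of the root | Subtrees of that child |
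|---|---|---|---|
| literal | states where $\varphi$ holds | none | none |
| $\alpha\wedge\beta$ | $X_\alpha\cap X_\beta$ | $\wedge$ | $T_\alpha,\ T_\beta$ |
| $\alpha\vee\beta$ | $X_\alpha\cup X_\beta$ | $\vee$ | $T_\alpha,\ T_\beta$ |
| $\bigcirc\beta$ | $\mathcal R^{\rm m}(\mathbb S,X_\beta,1)$ | $\bigcirc$ | $T_\beta$ |
| $\alpha\,\mathsf U\,\beta$ | $\mathcal R^{\rm m}(X_\alpha,X_\beta)$ | $\mathsf U$ | $T_\beta$ |
| $\Box\beta$ | $\mathcal{RI}(X_\beta)$ | $\Box$ | $T_\beta$ |

**Theorem III.1.** Let $\mathsf{TS}$ be any transition system and $\varphi$ any LTL formula. Then

(i) $T_\varphi$ is a TLT constructed through the reachability operators $\mathcal R^{\rm m}$ and $\mathcal{RI}$;

(ii) $T_\varphi$ under-approximates $\varphi$, as does every TLT whose root is contained in $X_\varphi$.

*Proof.* Part (i) is read off the table. For (ii), a trajectory that starts outside the root of a TLT satisfies no complete path, so it does not satisfy the TLT. It therefore suffices to prove

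$$X_\varphi\Rightarrow\varphi.\tag{3}$$

This holds for literals by definition. Otherwise write $\varphi=\odot(\alpha,\beta)$, omitting $\alpha$ if $\odot$ is unary. Then

$$X_\varphi\ \Rightarrow\ \odot(X_\alpha,X_\beta)\ \Rightarrow\ \odot(\alpha,\beta).$$

The first step is (2), or the meaning of $\cap$ and $\cup$. The second is the induction hypothesis and the monotonicity of $\odot$. ∎

This completes the proof of the main theorem. The remaining results complement it.

The *existential TLT*, with root $Y_\varphi$, is defined by the same table with $\mathcal R^{\rm M}$ and $\mathcal I$ in place of $\mathcal R^{\rm m}$ and $\mathcal{RI}$.

**Theorem III.2.** For any transition system and any LTL formula $\varphi$, the existential TLT over-approximates $\varphi$.

*Proof.* By the right-hand implications in (2), the induction runs in reverse: $\odot(\alpha,\beta)\Rightarrow\odot(Y_\alpha,Y_\beta)\Rightarrow Y_\varphi$. Hence

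$$\varphi\Rightarrow Y_\varphi.\tag{4}$$

In this direction a time coding is also needed. Appendix A supplies it. ∎

**Corollary III.1.** If every state has exactly one successor, the universal and existential TLTs of a positive formula coincide. They are satisfied by exactly the trajectories that satisfy the formula.

*Proof.* Each state has exactly one trajectory, so $\mathcal R^{\rm m}=\mathcal R^{\rm M}$ and $\mathcal{RI}=\mathcal I$. Apply Theorems III.1 and III.2. ∎

We next compare $T_\varphi$ with the *original tree*, built by the rules of [1, Appendix A]. Those rules agree with the table except at $\alpha\,\mathsf U\,\beta$. There, with $B$ the root of the tree of $\beta$, they proceed in three steps:

1. Replace each leaf $A$ of the tree of $\alpha$ by $\mathcal R^{\rm m}(A,B)\setminus B$, and recompute the sets above the leaves.
2. Attach the tree of $\beta$ below each new leaf through $\mathsf U$.
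3. Join the result to one more copy of the tree of $\beta$ through $\vee$.

**Proposition III.1.** Let $\varphi$ be positive.

(i) A trajectory satisfies $T_\varphi$ if and only if it starts in $X_\varphi$.

(ii) Suppose that no left operand of $\mathsf U$ in $\varphi$ contains a temporal operator. Then the root of the original tree is contained in $X_\varphi$. Consequently, each trajectory that satisfies the original tree satisfies both $T_\varphi$ and $\varphi$.

*Proof.* See Appendix A for (i) and Appendix B for (ii). ∎

## IV. Model Checking via TLT

This section recovers [1, Theorems IV.1 and IV.2]. Write $\mathsf{TS}\models\varphi$ if all trajectories from $\mathbb S_0$ satisfy $\varphi$.

**Theorem IV.1.** Let $\mathsf{TS}$ be a transition system and $\varphi$ an LTL formula.

(i) If $\mathbb S_0\subseteq X_\varphi$ or $\mathbb S_0\cap Y_{\neg\varphi}=\emptyset$, then $\mathsf{TS}\models\varphi$.

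(ii) If $\mathsf{TS}\models\varphi$ and every initial state has a trajectory, then $\mathbb S_0\subseteq Y_\varphi$ and $\mathbb S_0\cap X_{\neg\varphi}=\emptyset$.

*Proof.* By (3) and (4), a trajectory that violates $\varphi$ starts in $Y_{\neg\varphi}\setminus X_\varphi$, which gives (i). One that satisfies $\varphi$ starts in $Y_\varphi\setminus X_{\neg\varphi}$, which gives (ii). ∎

## V. Control Synthesis via TLT

This section shows why the theorem does not carry over to controlled trees.

The *controlled TLT* of [1] is the original tree with $\mathcal R^{\rm m}$ and $\mathcal{RI}$ replaced by their controlled versions. These collect the states from which some policy enforces reachability or invariance, where a policy is a sequence of maps from states to inputs. According to [1, Theorem V.1(ii)], if all trajectories from $x_0$ under a policy satisfy this tree, then they all satisfy the formula.

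Consider $x_{k+1}=u_k$, with states and inputs in $\mathbb S=\{0,1\}$, and let $a$ label only the state $1$. Every binary sequence is the unique trajectory from its first state under some policy. Put

$$\varphi^\ast=\Box\Diamond a\wedge\Box\Diamond\neg a .$$

**Proposition V.1.** For this system, any TLT that is satisfied by some trajectory is also satisfied by a trajectory that has the same initial state and violates $\varphi^\ast$.

*Proof.* We alter a tail, as in the classical arguments on recurrence properties [10]. Let $\boldsymbol p$ satisfy the TLT under a time coding with all values at most $K$. We may assume $\boldsymbol p\models\varphi^\ast$, so both states occur infinitely often. Let $\boldsymbol p'=x_0\ldots x_K111\ldots$, which violates $\varphi^\ast$.

On a complete path satisfied by $\boldsymbol p$, the child of each $\Box$ node contains all states of a tail of $\boldsymbol p$, so it equals $\mathbb S$. All other conditions on the path involve only times up to $K$. Thus $\boldsymbol p'$ satisfies every complete path that $\boldsymbol p$ does, and hence satisfies the TLT. ∎

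The controlled TLT of $\varphi^\ast$ is satisfiable. Its two conjuncts contain the complete paths

$$\mathbb S\wedge\mathbb S\ \Box\ \mathbb S\vee\{0\}\ \mathsf U\ \{1\}\qquad\text{and}\qquad\mathbb S\wedge\mathbb S\ \Box\ \mathbb S\vee\{0\}.$$

The trajectory $0111\ldots$, produced by the constant input $1$, satisfies both when the displayed $\mathsf U$ has time $1$ and all other operator nodes have time $0$. It violates $\varphi^\ast$, so [1, Theorem V.1(ii)] fails for this tree. By Proposition V.1, only an unsatisfiable tree can make that statement true in this instance.

## VI. Examples

### A. Traffic Light

The running example of [1] has the transitions $1\to2\to3\to4\to1$, $5\to1$, and $i\to5$ for $i\le4$. The proposition $g$ holds only at $3$, and $b$ only at $5$.

For $\varphi=\Box\Diamond(g\vee b)$, the iteration of Remark II.1 starts from $\{3,5\}$ and adds $2$, $1$, and $4$ in turn. Under that reading $X_\varphi=\mathcal{RI}(\mathbb S)=\mathbb S$, as in [1, Example III.3]. Hence every trajectory satisfies $\varphi$.

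### B. A Temporal Left Operand

Take the deterministic system $0\to1\to2\to2$, with $a$ holding only at $1$ and $b$ only at $2$. Let $\varphi=(\bigcirc a)\,\mathsf U\,b$.

The original rule replaces the leaf of the tree of $\bigcirc a$ by $\mathcal R^{\rm m}(\{1\},\{2\})\setminus\{2\}=\{1\}$. The resulting tree branches only at one $\vee$ node and has the complete path

$$\{0,2\}\vee\{0\}\bigcirc\{1\}\ \mathsf U\ \{2\}.$$

The trajectory $01222\ldots$ satisfies this path with times $0,1,2$, so it satisfies the tree. However, $b$ first holds at time $2$ and $\bigcirc a$ fails at time $1$. The trajectory therefore violates $\varphi$, and the original tree is not an under-approximation.

Our table gives $X_\varphi=\mathcal R^{\rm m}(\{0\},\{2\})=\{2\}$, which is exactly the set of states whose trajectory satisfies $\varphi$.

## VII. Conclusions and Future Work

Once "until" is computed from the roots of its operands, the under-approximation theorem for universal TLTs follows from monotonicity and from the fact that a satisfying trajectory starts in the root. With control inputs, membership in the root no longer forces the formula, and a finite time coding cannot enforce recurrence. A natural next step is a satisfaction relation that re-enters the subtree below $\Box$ at every time.

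## Appendix A. Proofs of Theorem III.2 and Proposition III.1(i)

The "only if" part of Proposition III.1(i) was noted in the proof of Theorem III.1. We treat the two remaining claims together. Fix a trajectory $\boldsymbol p$, and call a subformula $\psi$ *active at $k$*

- in the existential case, if $\boldsymbol p[k..]\models\psi$;
- in the universal case, if $x_k\in X_\psi$.

We must show that $\boldsymbol p$ satisfies the tree whenever $\varphi$ is active at $0$.

Let $\psi$ be active at $k$. Then $x_k$ lies in the root of the tree of $\psi$, by (4) or by definition. Moreover:

(a) if $\psi$ is a conjunction, both operands are active at $k$, and if it is a disjunction, at least one is;

(b) if $\psi=\bigcirc\beta$, then $\beta$ is active at $k+1$;

(c) if $\psi=\Box\beta$, then $\beta$ is active at every $j\ge k$;

(d) if $\psi=\alpha\,\mathsf U\,\beta$, then $\beta$ is active at some $l\ge k$ such that $\psi$ is active at every $j$ with $k\le j<l$.

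In the existential case, these follow from the LTL semantics. In the universal case, (a)–(c) follow from the table and (2). For (d), choose $n$ with $x_k\in\mathcal R^{\rm m}(X_\alpha,X_\beta,n)$ and put $l=k+n$, so that $x_l\in X_\beta$. For $k\le j<l$, any trajectory from $x_j$ becomes a trajectory from $x_k$ when prefixed by $x_k\ldots x_{j-1}$. Hence $x_j\in\mathcal R^{\rm m}(X_\alpha,X_\beta,l-j)\subseteq X_\psi$. Under the reading of Remark II.1, (d) follows from the decrease of $n$ described there.

Now descend the tree, starting with $\varphi$ at time $0$. On reaching a non-literal $\psi$ that is active at the current time $k$, give its operator node the time

- $k$, for $\wedge$, $\vee$, and $\Box$;
- $k+1$, for $\bigcirc$;
- $l$ from (d), for $\mathsf U$.

Continue at that time into each child whose formula is then active. Give time $0$ to the operator nodes never visited.

By (a)–(d), every complete path traversed meets the conditions of Definition III.2. The descent enters both children of each visited $\wedge$ node and at least one child of every other visited operator node. By induction from the leaves, every visited node evaluates to true, including the root. ∎

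## Appendix B. Proof of Proposition III.1(ii)

The set $\mathcal R^{\rm m}(A,B)$ contains $B$ and is monotone in both arguments. In addition,

$$\mathcal R^{\rm m}(A,B)\cap\mathcal R^{\rm m}(A',B)\subseteq\mathcal R^{\rm m}(A\cap A',B).\tag{5}$$

To see this, take the smaller of the two step counts. Under the reading of Remark II.1, the same inclusion holds for the increasing sets $Q_n$ by induction on $n$, and hence for their unions.

We prove the inclusion of roots by induction on $\varphi$. Apart from $\mathsf U$, both constructions apply the same monotone operations. Consider $\alpha\,\mathsf U\,\beta$, and let $B\subseteq X_\beta$ be the original root for $\beta$. By assumption $X_\alpha=f(A_1,\ldots,A_r)$, where the $A_i$ are the leaves of the tree of $\alpha$ and $f$ is built from $\cap$ and $\cup$. By (5) and monotonicity, the original root satisfies

$$B\cup f\big(\mathcal R^{\rm m}(A_1,B)\setminus B,\ldots,\mathcal R^{\rm m}(A_r,B)\setminus B\big)\subseteq\mathcal R^{\rm m}(X_\alpha,B)\subseteq X_{\alpha\mathsf U\beta}.$$

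The last assertion of the proposition follows from part (i) and Theorem III.1. ∎
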